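\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\def\mc{\mathcal}
\def\mb{\mathbb}
\def\mi{\mathrm{int}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\sloppy
\title{\LARGE \bf Discrete-Time Multi-HIGS Control Beyond Negative Imaginary Plants: An Exact Condition for Robustness to Collocated Spillover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the stability theorem for negative imaginary (NI) plants under discrete-time hybrid integrator-gain system (HIGS) control can be extended without losing its robustness to unmodeled collocated modes. We consider square, strictly proper, stabilizable and detectable linear plants with no pole at $z=1$, and bimodal or trimodal multi-HIGS with gain matrix $K$ and arbitrary positive integrator frequencies. We introduce the $K$-NI property, whose strict form is weaker than the zero-order hold NI property. For a strictly $K$-NI plant $G(z)$, the condition $K^{-1}-G(1)>0$ is necessary and sufficient for asymptotic stability, and it yields global exponential and input-to-state stability. We then prove a converse theorem: the loop remains stable under every addition of damped collocated modes of sufficiently small DC gain if and only if the plant is $K$-NI and $K^{-1}-G(1)>0$. Here the number of modes is not bounded and their damping may be arbitrarily light. The condition is exact for each individual controller, yet it depends neither on the integrator frequencies nor on the switching law.
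\end{abstract}

\section{INTRODUCTION}

A model of a flexible structure retains only a few of its resonances. The omitted modes still interact with the controller and can destabilize the loop, an effect known as spillover \cite{balas}. Negative imaginary (NI) systems theory \cite{lanzon2008,petersen2010} addresses this problem for structures with collocated force actuators and position sensors. A sum of NI systems is again NI, so a stability proof based on this property survives the addition of any number of modes, as long as a DC gain condition continues to hold. The version of the property that a plant retains under zero-order hold (ZOH) sampling, called the ZOH-NI property, was identified in \cite{shi2024discrete}.

A hybrid integrator-gain system (HIGS) \cite{deenen2017,deenen2021} is an integrator whose output is confined to a sector by switching. Its describing function has less phase lag than a linear integrator. Discrete-time versions with two and with three modes were developed in \cite{sharif2022,sharif2024}. HIGS were applied to NI plants in continuous time in \cite{shi2023negative}, and to single-input single-output (SISO) ZOH-NI plants in \cite{shi2024digital,shi2025}. Shi, Dadkhah, Petersen and Moheimani \cite[Theorems 3 and 5]{source} obtained the multivariable result. It states that a minimal ZOH-NI plant $G(z)$ with no pole at $z=1$ is asymptotically stabilized by a bimodal or trimodal multi-HIGS whose gains $\kappa_i$ and integrator frequencies $\omega_i$ satisfy
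\begin{equation}\label{eq:old}
0<\omega_i\le\kappa_i,\qquad K^{-1}-G(1)>0,
\end{equation}
where $K=\mathrm{diag}\{\kappa_1,\dots,\kappa_p\}$.

Real plants are seldom exactly NI. For instance, the device in \cite{source} is reported to be NI up to $1004$~Hz, while one of its dominant resonances lies at $1326$~Hz. For HIGS loops with general linear plants, circle-type, Popov-type and matrix inequality tests are available in continuous time \cite{deenen2021,eijnden2021}, and frequency-response and matrix inequality tests are available in discrete time \cite{sharif2024}. These are sufficient conditions. When both systems in the loop are linear and in continuous time, more is known. A shortage of the NI property in one system can be offset by a surplus in the other \cite{khongindices}, and converse theorems show that NI-type conditions are necessary for robustness to NI uncertainty \cite{khong2024}. Those converse results do not apply to a HIGS, which has no linearization at the origin. Indeed, a HIGS loop can be globally stable when the loop closed by the gain $K$ is unstable.

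In this paper, we replace the ZOH-NI hypothesis by a weaker one, called the $K$-NI property, and show that it cannot be weakened further without losing robustness to spillover. For square, strictly proper, stabilizable and detectable plants with no pole at $z=1$, and for all $\omega_i>0$, we prove the following.
\begin{enumerate}
\item For a strictly $K$-NI plant, the loop is asymptotically stable if and only if $K^{-1}-G(1)>0$. It is then globally exponentially stable and input-to-state stable, and it settles exponentially under every constant disturbance (Theorem~\ref{thm:dc}). Every ZOH-NI plant is strictly $K$-NI, so this contains the theorems of \cite{source} and removes the restriction $\omega_i\le\kappa_i$.
\item The loop tolerates all damped collocated spillover of sufficiently small DC gain if and only if the plant is $K$-NI and $K^{-1}-G(1)>0$ (Theorem~\ref{thm:main}). In every other case, finitely many sufficiently lightly damped modes, with arbitrarily small total DC gain, produce an exponentially divergent solution of the unforced loop.
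\end{enumerate}
The second statement is the main result. It shows that no choice of the integrator frequencies or of the switching law enlarges the set of gains that are robust in this sense. The first statement follows from the classical circle criterion argument, applied to a quadratic constraint on the increments of the HIGS output. For the second, we follow the usual strategy of linear converse theorems such as \cite{khong2024}, which is to find a destabilizing perturbation by interpolation. The new ingredient is an exact, amplitude-modulated trajectory of the HIGS along which the switching transfers energy from a fast oscillation to a slow one.

Section~\ref{sec:pre} collects background material. Section~\ref{sec:higs} derives two properties shared by bimodal and trimodal HIGS. Section~\ref{sec:stab} introduces $K$-NI plants and proves the stability theorem, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:app} treats SISO plants and two examples, and Section~\ref{sec:con} gives concluding remarks.

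Notation: $j$ is the imaginary unit and $\mb T$ is the unit circle. $X^\top$, $\bar X$ and $X^*$ are the transpose, conjugate and conjugate transpose of $X$, and $\He X=(X+X^*)/2$. The operators $\re$ and $\im$ act entrywise. Writing $X>0$ or $X\ge0$ includes the requirement that $X$ is Hermitian. A matrix is Schur if its eigenvalues lie in $|z|<1$. We use $\|\cdot\|$ for the Euclidean norm and its induced norm, and we set $(a)_+=\max\{a,0\}$ and $\sgn0=0$. A system with state $\zeta_k$ is globally exponentially stable (GES) if there are $c>0$ and $\rho\in(0,1)$ such that $\|\zeta_k\|\le c\rho^k\|\zeta_0\|$ along all solutions. A solution is exponentially divergent if $\|\zeta_k\|\ge cr^k$ for all $k\ge0$, with some $c>0$ and $r>1$.

\section{PRELIMINARIES}\label{sec:pre}
This section recalls the facts about linear systems that are used later. The plant is
\begin{equation}\label{eq:plant}
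x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\mb R^n$, $u_k,y_k\in\mb R^p$ and transfer matrix $G(z)=C(zI-A)^{-1}B$. The following is assumed of the plant throughout.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable, $(C,A)$ is detectable, and $\det(I-A)\ne0$.
\end{assumption}

\begin{definition}[ZOH-NI]\cite{shi2024discrete}
We call a system of the form \eqref{eq:plant} with $\det(I-A)\neq0$ ZOH-NI if some positive definite quadratic function $V$ satisfies $V(x_{k+1})-V(x_k)\le u_k^\top(y_{k+1}-y_k)$ for all $x_k$ and $u_k$.
\end{definition}

\begin{lemma}\label{lem:lmi}\cite{shi2024discrete}
If $\det(I-A)\ne0$, the ZOH-NI property is equivalent to the existence of a real $P>0$ with
\begin{equation}\label{eq:lmi}
A^\top PA\le P,\qquad B=(I-A)P^{-1}C^\top.
\end{equation}
\end{lemma}

A proper real rational square matrix $M(z)$ is \emph{positive real} (PR) if $\He M(z)\ge0$ at every point of $|z|>1$ that is not a pole; see \cite{hitz}. Such a matrix has in fact no pole in $|z|>1$, because near a pole some function $\xi^*M(z)\xi$ would take values with negative real part. We use the minimum principle for harmonic functions in the following form. If $M$ is proper, has no pole in $|z|>1$, and satisfies
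\begin{equation}\label{eq:mp}
\liminf_{z\to z_0,\ |z|>1}\re\,\xi^*M(z)\xi\ge0
\end{equation}
for all $z_0\in\mb T$ and $\xi\in\mb C^p$, then $M$ is PR. We also use the elementary facts
\begin{equation}\label{eq:inv}
\begin{gathered}
\He (X^{-1})=(X^{-1})^*(\He X)X^{-1},\\
\He X\ge cI>0\ \Longrightarrow\ \|X^{-1}\|\le1/c,
\end{gathered}
\end{equation}
and the strict Kalman--Yakubovich--Popov lemma, which needs no controllability assumption.

\begin{lemma}\label{lem:kyp}\cite{rantzer}
Let $\mc A,\mc B$ be real matrices, where $\mc A$ has no eigenvalue on $\mb T$. Let $\Pi(\chi,v)$ be a real quadratic form, extended to complex vectors as a Hermitian form. Suppose $\Pi((zI-\mc A)^{-1}\mc Bv,v)<0$ for all $z\in\mb T$ and all complex $v\ne0$. Then there are a real symmetric $Q$ and $\epsilon>0$ such that $W(\chi)=\chi^\top Q\chi$ satisfies
\begin{equation}\label{eq:kyp}
W(\mc A\chi+\mc Bv)-W(\chi)+\Pi(\chi,v)\le-\epsilon\|\chi\|^2
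\end{equation}
for all real $\chi$ and $v$.
\end{lemma}

\section{DISCRETE-TIME MULTI-HIGS}\label{sec:higs}
In this section, we first recall the controller. We then derive a quadratic constraint, which is used to prove stability, and a right inverse, which is used to construct divergent solutions.

\subsection{Bimodal and trimodal multi-HIGS model}
We use the models of \cite{sharif2022,sharif2024} in the form given in \cite{source}. A scalar HIGS has parameters $\kappa>0$ and $\omega>0$, input $e_k$, state $\widetilde x_k$ and output $\widetilde x_{k+1}$. Let $x_\mi=\widetilde x_k+\omega e_k$. The bimodal law is
\begin{equation}\label{eq:bi}
\widetilde x_{k+1}=\begin{cases}
x_\mi,&\text{if }x_\mi e_k\ge x_\mi^2/\kappa,\\
\kappa e_k,&\text{otherwise},
\end{cases}
\end{equation}
and the trimodal law is
\begin{equation}\label{eq:tri}
\widetilde x_{k+1}=\begin{cases}
x_\mi,&\text{if }x_\mi e_k\ge x_\mi^2/\kappa,\\
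\kappa e_k,&\text{if }x_\mi e_k>\kappa e_k^2,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
The three updates are called the integrator, gain and zeroing modes. In the zeroing mode, $x_\mi e_k\le0$.

A multi-HIGS $\widehat{\mc H}$ consists of $p$ such channels in parallel. Each channel may use either law. The stacked input and state are $E_k$ and $\widetilde X_k$, and
\[
K=\mathrm{diag}\{\kappa_1,\dots,\kappa_p\},\qquad
\Omega=\mathrm{diag}\{\omega_1,\dots,\omega_p\}.
\]
No relation between the positive numbers $\kappa_i$ and $\omega_i$ is assumed. The loop is closed in positive feedback by
\begin{equation}\label{eq:loop}
u_k=\widetilde X_{k+1},\qquad E_k=y_k,
\end{equation}
and its state is $\zeta_k=(x_k,\widetilde X_k)$.

\subsection{A quadratic constraint and a right inverse}

\begin{lemma}\label{lem:qc}
For any state and input of $\widehat{\mc H}$, the vector $v_k=E_k-K^{-1}\widetilde X_{k+1}$ satisfies
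\begin{equation}\label{eq:qc}
v_k^\top\bigl(\widetilde X_{k+1}-\widetilde X_k-\Omega v_k\bigr)\ge0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We show that each channel contributes a nonnegative term. In the gain mode, the corresponding entry of $v_k$ is zero. In the integrator mode, the term is $(\omega/\kappa)(e_k-x_\mi/\kappa)x_\mi\ge0$. In the zeroing mode, it is $-e_kx_\mi\ge0$.
\end{IEEEproof}

Let $q_i=1-\omega_i/\kappa_i<1$, and define
\begin{equation}\label{eq:V}
\mc V_i(u,x)=\frac{\sgn u}{\omega_i}\bigl(q_i|u|-x\sgn u\bigr)_+,\qquad u,x\in\mb R.
\end{equation}
For vectors $u,x\in\mb R^p$, let $\mc V(u,x)$ be obtained by applying $\mc V_i$ to the $i$-th entries. Then $\mc V(cu,cx)=c\,\mc V(u,x)$ for every real $c$. Also, $\mc V$ is Lipschitz in $x$ uniformly in $u$, and it is locally Lipschitz in $(u,x)$ wherever $u$ has no zero entry.

\begin{lemma}\label{lem:rinv}
Suppose $u\in\mb R^p$ has no zero entry. If $E_k=K^{-1}u+\mc V(u,\widetilde X_k)$, then $\widetilde X_{k+1}=u$.
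\end{lemma}
\begin{IEEEproof}
Consider one channel. Both laws are odd, so we may take $u>0$. If $\widetilde x_k\le qu$, then $e_k=(u-\widetilde x_k)/\omega\ge u/\kappa$. Hence $x_\mi=u\in(0,\kappa e_k]$, and the integrator mode returns $u$. If $\widetilde x_k>qu$, then $e_k=u/\kappa$ and $x_\mi>u=\kappa e_k>0$. Both laws then select the gain mode, which returns $u$.
\end{IEEEproof}

\section{$K$-NI SYSTEMS AND MULTI-HIGS CONTROL}\label{sec:stab}
In this section, we define the enlarged class of plants. Next, we compare the HIGS loop with the linear loop closed by the gain $K$. The comparison then yields the DC gain theorem.

\subsection{The $K$-NI property}
Associate with the plant the matrix $D=K^{-1}-G(1)$ and the functions
\begin{align}
R_G(z)&=\frac{z}{z-1}\bigl(G(1)-G(z)\bigr)-\frac12G(1),\label{eq:R}\\
M_G(z)&=\tfrac12K^{-1}+R_G(z),\label{eq:M}\\
\Phi(z)&=\He\bigl[(1-z)\bigl(K^{-1}-G(z)\bigr)\bigr].\label{eq:Phi}
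\end{align}
The function $R_G$ is proper, has no pole at $z=1$, and depends linearly on $G$.

\begin{definition}[$K$-NI]\label{def:kni}
The plant is $K$-NI if $G(1)$ is symmetric and $M_G$ is PR. It is strictly $K$-NI if, in addition,
\[
\liminf_{r\downarrow1}\lambda_{\min}\bigl(\He M_G(rz)\bigr)>0\quad\text{for each }z\in\mb T\setminus\{1\}.
\]
\end{definition}

The limit is used so that undamped poles on $\mb T$ are allowed. For perturbations, we need the following notion.

\begin{definition}
A ZOH-NI system $\Delta(z)$ is strictly ZOH-NI if its state matrix is Schur and $\He R_\Delta(z)>0$ on $\mb T\setminus\{1\}$.
\end{definition}

The role of $M_G$ is explained by the identity
\begin{equation}\label{eq:Z}
Z(z):=\frac{z\bigl(K^{-1}-G(z)\bigr)}{z-1}=\frac{z+1}{2(z-1)}D+M_G(z).
\end{equation}
When $D$ is symmetric, this gives
\begin{equation}\label{eq:HeZ}
\He Z(z)=\frac{|z|^2-1}{2|z-1|^2}D+\He M_G(z).
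\end{equation}
On $\mb T$ we have $z/(z-1)=(1-z)/|1-z|^2$. Hence, for symmetric $D$ and for $z\in\mb T\setminus\{1\}$ not a pole of $G$,
\begin{equation}\label{eq:circle}
\He Z(z)=\He M_G(z)=\Phi(z)/|1-z|^2.
\end{equation}

\begin{lemma}\label{lem:class}
(a) If $G$ is ZOH-NI, then $G(1)$ is symmetric and $R_G$ is PR. Thus $G$ is strictly $K$-NI for every $K$. If also $A^\top PA<P$ in \eqref{eq:lmi} and $G(1)>0$, then $\He R_G>0$ on all of $\mb T$.

(b) If $G$ is $K$-NI and $\Delta$ is ZOH-NI, then $G+\Delta$ is $K$-NI. It is strictly $K$-NI if $G$ is strictly $K$-NI or $\Delta$ is strictly ZOH-NI.

(c) If $\Phi\ge0$ on $\mb T$ away from the poles of $G$, then $G(1)$ is symmetric.

(d) If $A$ is Schur, then $G$ is $K$-NI if and only if $\Phi\ge0$ on $\mb T$, and strictly $K$-NI if and only if $\Phi>0$ on $\mb T\setminus\{1\}$.
\end{lemma}
\begin{IEEEproof}
(a) Let $Y=(zI-A)^{-1}P^{-1}C^\top$. By \eqref{eq:lmi}, we have $G(1)=CP^{-1}C^\top$ and $G(z)=G(1)-(z-1)CY$. Therefore $R_G=\frac12C(zI+A)Y$. Substituting $C=Y^*(zI-A)^*P$ gives
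\[
\He R_G(z)=\tfrac12Y^*\bigl(|z|^2P-A^\top PA\bigr)Y.
\]
So $R_G$ is PR, and $\He M_G\ge\frac12K^{-1}$ on $|z|>1$. Under the additional hypotheses, $A$ is Schur and $Y$ has full column rank, which gives the last claim.

(b) This follows from (a) and $M_{G+\Delta}=M_G+R_\Delta$.

(c) We have $\Phi(e^{j\theta})=-\frac{j\theta}{2}(D-D^\top)+O(\theta^2)$. This can be nonnegative for small $\theta$ of both signs only if $D=D^\top$.

(d) Here $M_G$ has no pole in $|z|\ge1$. The claims follow from (c), \eqref{eq:circle}, continuity and the minimum principle.
\end{IEEEproof}

\subsection{Comparison with the gain loop}
Let $A_K=A+BKC$, and define
\begin{align*}
T(z)&=\bigl(K^{-1}-G(z)\bigr)^{-1}=K+KC(zI-A_K)^{-1}BK,\\
H(z)&=(1-z^{-1})T(z)=Z(z)^{-1}.
\end{align*}

\begin{lemma}\label{lem:gain}
(a) The number $1$ is an eigenvalue of $A_K$ if and only if $D$ is singular. Any other $z$ with $|z|\ge1$ is an eigenvalue of $A_K$ if and only if it is a pole of $H$.

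(b) If $A_K$ is Schur, $D$ is symmetric and $\He H\ge0$ on $\mb T$, then $Z$ is PR and $D>0$.
\end{lemma}
\begin{IEEEproof}
(a) The first claim follows from $\det(I-A_K)=\det(I-A)\det(KD)$. Output feedback preserves stabilizability and detectability. Hence the eigenvalues of $A_K$ in $|z|\ge1$ are the poles of $T$ in that region, which gives the second claim.

(b) By the minimum principle $H$ is PR, and by \eqref{eq:inv} so is $Z$. In particular, $\He T(r)\ge0$ for real $r>1$. Letting $r\downarrow1$ gives $D^{-1}\ge0$, and so $D>0$.
\end{IEEEproof}

We also consider the loop with a disturbance $d_k=(w_k,\widetilde w_k)$, which enters as
\begin{equation}\label{eq:forced}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad E_k=Cx_k+\widetilde w_k.
\end{equation}
With $v_k$ as in Lemma~\ref{lem:qc}, we have $u_k=K(E_k-v_k)$. Therefore
\begin{equation}\label{eq:lure}
\zeta_{k+1}=\mc A\zeta_k+\mc Bv_k+\mc Ed_k,
\end{equation}
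where
\[
\mc A=\begin{bmatrix}A_K&0\\KC&0\end{bmatrix},\quad
\mc B=-\begin{bmatrix}BK\\K\end{bmatrix},\quad
\mc E=\begin{bmatrix}I&BK\\0&K\end{bmatrix}.
\]
When $D$ is nonsingular, let $\zeta^{\rm e}(d)=(I-\mc A)^{-1}\mc Ed$. This is the equilibrium of the gain loop under a constant disturbance $d$.

\begin{theorem}\label{thm:cmp}
Suppose $A_K$ has no eigenvalue on $\mb T$ and $\Omega+\He H(z)>0$ for all $z\in\mb T$.

(a) If $A_K$ is Schur, then there are $c>0$ and $\rho\in(0,1)$ such that every solution of the loop with disturbance satisfies
\begin{align}
\|\zeta_k-\zeta^{\rm e}(d_k)\|\le{}&c\rho^k\|\zeta_0-\zeta^{\rm e}(d_0)\|\notag\\
&+c\sum_{i=0}^{k-1}\rho^{k-1-i}\|d_{i+1}-d_i\|.\label{eq:iss}
\end{align}

(b) If $A_K$ is not Schur, then the unforced loop has an exponentially divergent solution.
\end{theorem}
\begin{IEEEproof}
Let $J=[\,0\ \ I\,]$ select the controller state, and put
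\[
\Pi(\chi,v)=v^\top\bigl(J(\mc A\chi+\mc Bv-\chi)-\Omega v\bigr).
\]
For $z\in\mb T$ and $\chi=(zI-\mc A)^{-1}\mc Bv$, we have $\mc A\chi+\mc Bv=z\chi$ and $J\chi=-z^{-1}T(z)v$. The Hermitian extension of $\Pi$ therefore takes the value $-v^*(\Omega+\He H(z))v$. Lemma~\ref{lem:kyp} provides $Q$, $W$ and $\epsilon$ satisfying \eqref{eq:kyp}. Taking $v=0$ there gives
\begin{equation}\label{eq:stein}
\mc A^\top Q\mc A-Q\le-\epsilon I.
\end{equation}
Along a solution, let $\chi_k=\zeta_k-\zeta^{\rm e}(d_k)$ and $\chi_k^+=\zeta_{k+1}-\zeta^{\rm e}(d_k)$. Then $\chi_k^+=\mc A\chi_k+\mc Bv_k$ and $J(\chi_k^+-\chi_k)=\widetilde X_{k+1}-\widetilde X_k$. By Lemma~\ref{lem:qc}, $\Pi(\chi_k,v_k)\ge0$, and hence
\begin{equation}\label{eq:dec}
W(\chi_k^+)\le W(\chi_k)-\epsilon\|\chi_k\|^2.
\end{equation}

\noindent\textbf{Case 1 ($A_K$ is Schur):} Then $\mc A$ is Schur, and \eqref{eq:stein} implies $Q>0$. In the norm $\|\cdot\|_Q=\sqrt{W(\cdot)}$, \eqref{eq:dec} gives $\|\chi_k^+\|_Q\le\rho\|\chi_k\|_Q$ for some $\rho\in(0,1)$. Thus
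\[
\|\chi_{k+1}\|_Q\le\rho\|\chi_k\|_Q+\|\zeta^{\rm e}(d_{k+1}-d_k)\|_Q,
\]
and iteration gives \eqref{eq:iss}.

\noindent\textbf{Case 2 ($A_K$ is not Schur):} Then $\mc A\chi=\lambda\chi$ for some $\chi\ne0$ and $|\lambda|>1$. By \eqref{eq:stein}, $\chi^*Q\chi<0$. So either the real or the imaginary part of $\chi$ is an initial state $\zeta_0$ with $W(\zeta_0)<0$. With $d_k\equiv0$, \eqref{eq:dec} gives
\[
-W(\zeta_{k+1})\ge(1+\epsilon/\|Q\|)\bigl(-W(\zeta_k)\bigr).
\]
Since $-W(\zeta_k)\le\|Q\|\|\zeta_k\|^2$, this solution is exponentially divergent.
\end{IEEEproof}

The estimate \eqref{eq:iss} includes GES, input-to-state stability, and global exponential convergence to $\zeta^{\rm e}(d)$ under every constant disturbance $d$. Its proof uses no invariance principle, so the discontinuity of \eqref{eq:bi} causes no difficulty.

\subsection{Control of $K$-NI systems using multi-HIGS}

\begin{theorem}\label{thm:dc}
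Consider a multi-HIGS with arbitrary $\kappa_i>0$ and $\omega_i>0$, and a strictly $K$-NI plant satisfying Assumption~\ref{ass}. The interconnection \eqref{eq:loop} is asymptotically stable if and only if $K^{-1}-G(1)>0$. In that case it is GES and satisfies \eqref{eq:iss}.
\end{theorem}
\begin{IEEEproof}
\textbf{Case 1 ($D$ is singular):} Let $Du=0$ with $u\ne0$ real, and take $x_0=(I-A)^{-1}Bu$ and $\widetilde X_0=u$. Then $E_0=K^{-1}u$. The channels in which $u$ is nonzero are in the gain mode, and the others remain at zero. So $\zeta_0$ and all its multiples are equilibria, and the loop is not asymptotically stable.

\noindent\textbf{Case 2 ($D$ is nonsingular):} Let $z\in\mb T\setminus\{1\}$. By \eqref{eq:HeZ} and strictness, there is $c>0$ such that $\He Z(rz)\ge cI$ for all $r>1$ close to $1$. By \eqref{eq:inv}, $H(rz)$ stays bounded as $r\downarrow1$, so $z$ is not a pole of $H$. Lemma~\ref{lem:gain}(a) shows that $A_K$ has no eigenvalue on $\mb T$. By \eqref{eq:circle}, \eqref{eq:inv} and continuity, $\He H\ge0$ on $\mb T$. Hence Theorem~\ref{thm:cmp} applies, and it remains to show that $A_K$ is Schur if and only if $D>0$.

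If $D>0$, then $Z$ has no pole in $|z|>1$, and \eqref{eq:HeZ} gives $\He Z>0$ there. So $H$ has no pole in $|z|>1$, and $A_K$ is Schur. The reverse implication is Lemma~\ref{lem:gain}(b).
\end{IEEEproof}

\begin{corollary}\label{cor:zoh}
For a ZOH-NI plant satisfying Assumption~\ref{ass} and any multi-HIGS with $\kappa_i,\omega_i>0$, asymptotic stability, GES and the condition $K^{-1}-G(1)>0$ are equivalent. Each of them implies \eqref{eq:iss}.
\end{corollary}
\begin{IEEEproof}
Combine Lemma~\ref{lem:class}(a) with Theorem~\ref{thm:dc}.
\end{IEEEproof}

\section{NECESSITY OF THE $K$-NI PROPERTY}\label{sec:conv}
In this section, the plant is subject only to Assumption~\ref{ass}. First, we describe the spillover perturbations and the frequency response data that they can interpolate. Next, we construct a periodic HIGS trajectory that produces such data. Finally, we turn it into a divergent solution and prove the main theorem.

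\subsection{Collocated spillover model}
Take the sampling period as the unit of time. A finite collection of damped collocated modes, with input $u$ and output $\sum_m\psi_m\varrho_m$, is described by
\begin{equation}\label{eq:modes}
\ddot\varrho_m+2\sigma_m\dot\varrho_m+(\sigma_m^2+\nu_m^2)(\varrho_m-\psi_m^\top u)=0,
\end{equation}
where $\sigma_m,\nu_m>0$ and $\psi_m\in\mb R^p$. A scalar mode of unit DC gain has step response $1-\re[(1-j\sigma/\nu)e^{(-\sigma+j\nu)t}]$. The ZOH discretization of \eqref{eq:modes} therefore has transfer matrix $\Delta(z)=\sum_m g_{\sigma_m,\nu_m}(z)\psi_m\psi_m^\top$, where
\begin{equation}\label{eq:g}
g_{\sigma,\nu}(z)=1-\frac{z-1}{2}\left[\frac{1-j\sigma/\nu}{z-\lambda}+\frac{1+j\sigma/\nu}{z-\bar\lambda}\right]
\end{equation}
and $\lambda=e^{-\sigma+j\nu}$.

\begin{definition}
For $\varepsilon>0$, $\mc M_\varepsilon$ is the set of these discretized systems with $\nu_m>1/\varepsilon$ for all $m$ and
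$0<\Delta(1)=\sum_m\psi_m\psi_m^\top<\varepsilon I$.
\end{definition}

As a set of transfer matrices, $\mc M_\varepsilon$ is convex: a convex combination is formed by rescaling the vectors $\psi_m$ and merging the lists of modes. We realize $G+\Delta$ as a parallel connection. It satisfies Assumption~\ref{ass} whenever the state matrix of $\Delta$ is Schur.

\begin{lemma}\label{lem:modal}
Every $\Delta\in\mc M_\varepsilon$ is strictly ZOH-NI, and $\He R_\Delta>0$ on all of $\mb T$.
\end{lemma}
\begin{IEEEproof}
Let $(A_\Delta,B_\Delta,C_\Delta)$ be the discretization of \eqref{eq:modes}, and let $P$ be the matrix of the form $\sum_m[\varrho_m^2+\dot\varrho_m^2/(\sigma_m^2+\nu_m^2)]$. This form strictly decreases over every time interval along a nonzero free motion, so $A_\Delta^\top PA_\Delta<P$. A constant input $u$ has the equilibrium $P^{-1}C_\Delta^\top u$, so $B_\Delta=(I-A_\Delta)P^{-1}C_\Delta^\top$. Now apply Lemmas~\ref{lem:lmi} and \ref{lem:class}(a).
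\end{IEEEproof}

Let $\mc S=\{S\in\mb C^{p\times p}\mid S=S^\top,\ \re S>0\}$. This is an open convex cone in the real vector space of complex symmetric matrices.

\begin{lemma}\label{lem:interp}
Let $z_1,\dots,z_L\in\mb T$ be distinct points with positive imaginary parts, and let $S_1,\dots,S_L\colon[1,r_0]\to\mc S$ be continuous, where $r_0>1$. For every $\varepsilon>0$, there are $r\in(1,r_0]$ and $\Delta\in\mc M_\varepsilon$ such that
\[
(z_l-1)\Delta(rz_l)=S_l(r),\qquad l=1,\dots,L.
\]
\end{lemma}
\begin{IEEEproof}
Write $\mc L_r(\Delta)=\bigl((z_l-1)\Delta(rz_l)\bigr)_{l=1}^L$. We first show that the closure of $\mc L_1(\mc M_\varepsilon)$ contains $\mc S^L$.

Fix $l$ and $c\in\mb C$ with $\re c>0$. Choose $\vartheta>1/\varepsilon$ with $e^{j\vartheta}=z_l$. For small $\tau>0$, define $\sigma>0$ and $\nu>1/\varepsilon$ by
\[
-\sigma+j\nu=j\vartheta-\tau|z_l-1|^2/(2c).
\]
Then $z_l-\lambda=\tau z_l|z_l-1|^2/(2c)+O(\tau^2)$. Since $-(z_l-1)^2/z_l=|z_l-1|^2$, \eqref{eq:g} shows that, as $\tau\downarrow0$,
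\[
\tau(z_l-1)g_{\sigma,\nu}(z_l)\to c,\qquad \tau g_{\sigma,\nu}(z_{l'})\to0\quad(l'\ne l).
\]
By simultaneous diagonalization of its real and imaginary parts, each matrix in $\mc S$ equals $\sum_{i=1}^pc_i\psi_i\psi_i^\top$, where the $\psi_i$ form a basis of $\mb R^p$ and $\re c_i=1$. Given an element of $\mc S^L$, use one mode as above, with vector $\sqrt\tau\,\psi_i$, for each such term of each component. The resulting system has a positive definite DC gain of order $\tau$, so it lies in $\mc M_\varepsilon$ for small $\tau$. Its image under $\mc L_1$ tends to the given element.

Now place $(S_l(1))_l$ in the interior of a full-dimensional simplex with vertices in the open set $\mc S^L$. Being interior to such a simplex is preserved under small changes of the point and of the vertices. So we may take the vertices to be $\mc L_1(\Delta_i)$ with $\Delta_i\in\mc M_\varepsilon$. For the same reason, when $r>1$ is close to $1$, the point $(S_l(r))_l$ is a convex combination of the $\mc L_r(\Delta_i)$. The corresponding combination of the $\Delta_i$ is the required $\Delta$.
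\end{IEEEproof}

To pass from vector data to matrix data, we use the standard symmetric solution of $S\xi=\eta$ for $\xi\ne0$ (see, e.g., \cite{mackey}):
\begin{equation}\label{eq:Gamma}
\Gamma(\xi,\eta)=\frac{\eta\xi^*+\bar\xi\eta^\top}{\|\xi\|^2}-\frac{(\eta^\top\xi)\,\bar\xi\xi^*}{\|\xi\|^4}.
\end{equation}

\begin{lemma}\label{lem:map}
If $\xi,\eta\in\mb C^p$ and $\re\,\xi^*\eta>0$, then $S\xi=\eta$ for some $S\in\mc S$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:Gamma}, $S\mapsto S\xi$ maps the complex symmetric matrices onto $\mb C^p$. Hence $\mc S\xi$ is an open convex cone. If it omits $\eta$, there is $\beta\ne0$ such that
\[
\re\,\beta^*\eta\le0\le\re\,\beta^*S\xi
\]
for all $S$ in the closure of $\mc S$. Taking $S=\psi\psi^\top$ and $S=\pm j\psi\psi^\top$ shows that $(\beta^*\psi)(\psi^\top\xi)$ is real and nonnegative for every real $\psi$. Fix a real $\psi_0$ with $\psi_0^\top\xi\ne0$. For any real $\psi$, the linear fractional function
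\[
t\mapsto\frac{(\psi+t\psi_0)^\top\beta}{(\psi+t\psi_0)^\top\xi}
\]
then maps the extended real line into $[0,\infty]$. If it were nonconstant, the image would be a whole circle of the Riemann sphere. So it equals its value $c\ge0$ at infinity, which does not depend on $\psi$. Thus $\beta=c\xi$ with $c>0$, contradicting $\re\,\xi^*\eta>0$.
\end{IEEEproof}

\subsection{An amplitude-modulated HIGS trajectory}
For even $N$, let $\mc U_N$ be the space of sequences $u\colon\mb Z\to\mb R^p$ with $u_{k+N}=-u_k$, and let $\mc Z_N=\{z\mid z^N=-1\}$. Note that $\pm1\notin\mc Z_N$. Each $u\in\mc U_N$ has the expansion
\[
u_k=\sum_{z\in\mc Z_N}\hat u(z)z^k,\qquad \hat u(z)=\frac1{2N}\sum_{k=0}^{2N-1}u_kz^{-k}.
\]
For $r\ge1$, the sequence $v_k=\mc V(u_k,u_{k-1}/r)$ also lies in $\mc U_N$. When $rz$ is not an eigenvalue of $A$, define
\begin{equation}\label{eq:eta}
\eta_z(u,r)=\bigl(K^{-1}-G(rz)\bigr)\hat u(z)+\hat v(z).
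\end{equation}
In view of Lemma~\ref{lem:rinv}, these are the harmonics that a perturbation should add to the plant output to sustain the control signal $r^ku_k$. The next lemma finds a signal whose nonzero harmonics all satisfy the sign condition of Lemma~\ref{lem:map}.

\begin{lemma}\label{lem:seed}
Suppose $\Phi(z)\not\ge0$ at some $z\in\mb T$ that is not a pole of $G$. Then there are an even $N$ and $u\in\mc U_N$ such that $\mc Z_N$ contains no eigenvalue of $A$, no $u_k$ has a zero entry, and
\begin{equation}\label{eq:pos}
\re\bigl[(z-1)\hat u(z)^*\eta_z(u,1)\bigr]>0
\end{equation}
for every $z\in\mc Z_N$ with $\hat u(z)\ne0$.
\end{lemma}
\begin{IEEEproof}
By continuity and $\Phi(\bar z)=\overline{\Phi(z)}$, we can choose $\theta\in(0,\pi)$ and $\xi\in\mb C^p$ such that $\theta/\pi$ is irrational, $e^{j\theta}$ is not an eigenvalue of $A$, and
\[
c_0:=-\xi^*\Phi(e^{j\theta})\xi>0.
\]
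After scaling $\xi$ and renumbering the channels, we have $\xi_1=1$. The signal $u$ will be a slow sinusoid carrying a ripple of frequency close to $\theta$. The ripple is just large enough to take the first channel out of the gain mode during a chosen part of the slow cycle.

\medskip\noindent\textbf{Step 1 (switching threshold):} For $\alpha\ge0$, let
\[
f(\alpha,\phi)=\mc V_1\bigl(1+\alpha\cos\phi,\ 1+\alpha\cos(\phi-\theta)\bigr),
\]
and let $f_{\rm av}(\alpha)$ be its mean over $\phi$. We claim that there are $\alpha_0\in(0,1]$, $\alpha_1\in(\alpha_0,2\alpha_0)$ and $s\in\{1,-1\}$ such that
\begin{equation}\label{eq:thr}
\begin{aligned}
f(\alpha,\cdot)&=0&&\text{for }0\le\alpha<\alpha_0,\\
sf_{\rm av}(\alpha)&>0&&\text{for }\alpha_0<\alpha<\alpha_1.
\end{aligned}
\end{equation}

Suppose first that $q_1>0$. For $\alpha<1$, we have
\[
\omega_1f=\bigl(q_1-1+\alpha\re[(q_1-e^{-j\theta})e^{j\phi}]\bigr)_+.
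\]
So \eqref{eq:thr} holds with $s=1$, $\alpha_0=(1-q_1)/|q_1-e^{-j\theta}|<1$, and $\alpha_1$ close to $\alpha_0$.

Suppose next that $q_1\le0$. For $\alpha<1$, both arguments of $\mc V_1$ are positive, so $f=0$. For $\alpha>1$, let $\mc I$ be the arc on which $1+\alpha\cos\phi<0$. It shrinks to $\phi=\pi$ as $\alpha\downarrow1$. By \eqref{eq:V}, $\omega_1f=-(1-\cos\theta)+o(1)$ uniformly on $\mc I$. Outside $\mc I$, we have $0\le\omega_1f\le\alpha-1$, and $f=0$ unless $\phi-\theta\in\mc I$. Hence
\[
2\pi\omega_1f_{\rm av}(\alpha)\le|\mc I|\bigl(-(1-\cos\theta)+o(1)\bigr).
\]
So \eqref{eq:thr} holds with $s=-1$, $\alpha_0=1$, and $\alpha_1$ close to $1$.

\medskip\noindent\textbf{Step 2 (modulation):} Choose $b\in\mb R^p$ with $b_1=1$ and, for $i\ge2$, with $b_i$ so large that $\mc V_i$ vanishes whenever both of its arguments are within $2|\xi_i|$ of $b_i$. This is possible because $q_i<1$. For $a\in(\alpha_0,\alpha_1)$, set
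\begin{align*}
h(t)&=\tfrac a2(1-s\sin2t),\\
U(t,\phi)&=\sin t\,\bigl(b+h(t)\re(\xi e^{j\phi})\bigr).
\end{align*}
Since $0\le h\le a<2$, homogeneity of $\mc V$ gives
\begin{equation}\label{eq:VU}
\mc V\bigl(U(t,\phi),U(t,\phi-\theta)\bigr)=\sin t\,f(h(t),\phi)\,\mathbf e_1,
\end{equation}
where $\mathbf e_1$ is the first unit vector. Let $\langle\cdot\rangle$ denote the mean over $(t,\phi)\in[0,2\pi]^2$, and put
\[
\mu=\bigl\langle|f(h(t),\phi)|\bigr\rangle,\qquad
\gamma=-\tfrac14\bigl\langle\sin2t\,f(h(t),\phi)\bigr\rangle.
\]
Only values of $t$ with $h(t)\ge\alpha_0$ contribute to these means. At such values $s\sin2t<0$, because $a<2\alpha_0$. Hence \eqref{eq:thr} gives $\gamma>0$. The measure of this set of $t$ tends to zero as $a\downarrow\alpha_0$, and $f$ is bounded for $\alpha\le2$. We can therefore fix $a$ such that
\begin{equation}\label{eq:small}
2\|\xi\|\mu<\alpha_0c_0/16.
\end{equation}

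\noindent\textbf{Step 3 (sampling):} Let $N\to\infty$ through the powers of two. The sets $\mc Z_N$ are then pairwise disjoint, so they eventually contain no eigenvalue of $A$. Let $\theta_N$ be an integer multiple of $2\pi/N$ nearest to $\theta$, and define
\[
t_k=\frac{\pi(k+\frac12)}{N},\quad \phi_k=\phi_0+k\theta_N,\quad u_k=U(t_k,\phi_k).
\]
Then $u\in\mc U_N$ and $\sin t_k\ne0$. For each $N$, all but finitely many $\phi_0\in[0,2\pi)$ make every entry of every $u_k$ nonzero, and we choose such a $\phi_0$. Since $\mc V$ is Lipschitz in its second argument, \eqref{eq:VU} gives, uniformly in $k$,
\begin{equation}\label{eq:vk}
v_k=\mc V(u_k,u_{k-1})=\sin t_k\,f(h(t_k),\phi_k)\,\mathbf e_1+O(1/N).
\end{equation}

For fixed integers $(l,l')\ne(0,0)$, the number $e^{j(l\pi/N+l'\theta_N)}$ is a $2N$-th root of unity. It differs from $1$ for large $N$, because $\theta/\pi$ is irrational. The mean of $e^{j(lt_k+l'\phi_k)}$ over $0\le k<2N$ is then zero. By Weyl's criterion, the points $(t_k,\phi_k)$ become equidistributed modulo $2\pi$. Thus sample means converge to $\langle\cdot\rangle$ for every bounded function that is continuous outside a closed null set. This applies to the functions below, which are continuous wherever $1+h(t)\cos\phi\neq0$. From \eqref{eq:vk} we obtain
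\begin{gather}
\max_{z\in\mc Z_N}\|\hat v(z)\|\le\mu+o(1),\label{eq:vbound}\\
\frac1{2N}\sum_{k=0}^{2N-1}b^\top v_k\cos t_k\to-2\gamma.\label{eq:vslow}
\end{gather}

\noindent\textbf{Step 4 (the harmonics):} We have
\[
h(t)\sin t=\tfrac a2\sin t-\tfrac{as}{4}(\cos t-\cos3t).
\]
This is a combination of $e^{jlt}$, $l\in\{\pm1,\pm3\}$, with coefficients of modulus at least $a/8$. For large $N$, the support of $\hat u$ therefore consists of ten distinct points: the four points $e^{j(\theta_N+l\pi/N)}$, the point $e^{j\pi/N}$, and their conjugates. The left side of \eqref{eq:pos} is unchanged when $z$ is conjugated, so five points need to be checked.

At $z=e^{j(\theta_N+l\pi/N)}$, we have $\hat u(z)=\beta\xi$ with $|\beta|\ge\alpha_0/16$. By \eqref{eq:vbound}, the left side of \eqref{eq:pos} is
\begin{align*}
&-|\beta|^2\xi^*\Phi(z)\xi+\re\bigl[(z-1)\bar\beta\xi^*\hat v(z)\bigr]\\
&\qquad\ge|\beta|\bigl(\alpha_0c_0/16-2\|\xi\|\mu-o(1)\bigr).
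\end{align*}
By \eqref{eq:small}, this is positive for large $N$.

At $z=e^{j\pi/N}$, we have $\hat u(z)=e^{j\pi/(2N)}b/(2j)$, and so
\begin{align*}
\hat u(z)^*\eta_z(u,1)={}&\tfrac14b^\top\bigl(K^{-1}-G(z)\bigr)b\\
&+\frac j2\cdot\frac1{2N}\sum_{k=0}^{2N-1}b^\top v_ke^{-jt_k}.
\end{align*}
The first term tends to the real number $\frac14b^\top Db$. The second is bounded, and its imaginary part tends to $-\gamma$ by \eqref{eq:vslow}. Since $N(z-1)/\pi\to j$, the left side of \eqref{eq:pos} multiplied by $N/\pi$ tends to $\gamma>0$. Hence every sufficiently large power of two $N$ has the required properties.
\end{IEEEproof}

\subsection{Exact condition for robust stability}

\begin{theorem}\label{thm:destab}
Consider a plant satisfying Assumption~\ref{ass} and a multi-HIGS with arbitrary $\kappa_i,\omega_i>0$. Suppose $\Phi(z)\not\ge0$ at some $z\in\mb T$ that is not a pole of $G$. Then for every $\varepsilon>0$ there is $\Delta\in\mc M_\varepsilon$ such that the unforced interconnection of $G+\Delta$ and $\widehat{\mc H}$ has an exponentially divergent solution.
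\end{theorem}
\begin{IEEEproof}
Let $N$ and $u^\circ$ be given by Lemma~\ref{lem:seed}, and let $\mc Z'$ be the set of $z\in\mc Z_N$ with $\hat u^\circ(z)=0$. The switching may generate harmonics at these points, so we first correct $u^\circ$.

Choose a closed ball $\mc O\subset\mc U_N$ centered at $u^\circ$ and a number $r_0>1$ with the following properties. Every $u\in\mc O$ has only nonzero entries and satisfies \eqref{eq:pos} on $\mc Z_N\setminus\mc Z'$. Also, $rz$ is not an eigenvalue of $A$ for $r\in[1,r_0]$ and $z\in\mc Z_N$. Each $\eta_z$ is then Lipschitz on $\mc O\times[1,r_0]$. For a sufficiently small fixed $\tau>0$, the map that sends $u$ to the sequence
\[
u_k^\circ+\tau\sum_{z\in\mc Z'}(z-1)\eta_z(u,r)z^k
\]
is a contraction of $\mc O$ into itself, uniformly in $r$. The sum is real because its terms occur in conjugate pairs. The fixed point $u^{(r)}$ depends continuously on $r$.

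We claim that, after reducing $r_0$, there are continuous functions $S_z\colon[1,r_0]\to\mc S$ with
\begin{equation}\label{eq:Sz}
S_z(r)\hat u^{(r)}(z)=(z-1)\eta_z(u^{(r)},r),\qquad z\in\mc Z_N.
\end{equation}
For $z\in\mc Z'$, the fixed point equation shows that $S_z=\tau^{-1}I$ works. For $z\notin\mc Z'$, we have $\hat u^{(r)}(z)=\hat u^\circ(z)$. Denote the right side of \eqref{eq:Sz} by $\beta_z(r)$. Lemma~\ref{lem:map} and \eqref{eq:pos} provide $S_z(1)\in\mc S$, and we set
\[
S_z(r)=S_z(1)+\Gamma\bigl(\hat u^\circ(z),\beta_z(r)-\beta_z(1)\bigr).
\]
This matrix lies in $\mc S$ for $r$ close to $1$, which proves the claim.

Apply Lemma~\ref{lem:interp} at the points of $\mc Z_N$ in the upper half plane. It gives $r>1$ and $\Delta\in\mc M_\varepsilon$ such that $u=u^{(r)}$ satisfies
\begin{equation}\label{eq:match}
\Delta(rz)\hat u(z)=\eta_z(u,r)
\end{equation}
at those points. By conjugation, \eqref{eq:match} holds on all of $\mc Z_N$.

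Let $(\mathbf A,\mathbf B,\mathbf C)$ be the parallel realization of $G+\Delta$, and define the real sequences
\[
\mathbf x_k=\sum_{z\in\mc Z_N}(rz)^k(rzI-\mathbf A)^{-1}\mathbf B\hat u(z),\quad
\widetilde X_k=r^{k-1}u_{k-1}.
\]
Then $\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\widetilde X_{k+1}$. By \eqref{eq:eta} and \eqref{eq:match},
\begin{align*}
\mathbf C\mathbf x_k&=r^k\bigl(K^{-1}u_k+\mc V(u_k,u_{k-1}/r)\bigr)\\
&=K^{-1}\widetilde X_{k+1}+\mc V(\widetilde X_{k+1},\widetilde X_k).
\end{align*}
Lemma~\ref{lem:rinv} shows that $(\mathbf x_k,\widetilde X_k)$ is a solution of the closed loop. It is exponentially divergent, since $r>1$ and $u$ is periodic with no zero entries.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a plant satisfying Assumption~\ref{ass} and a multi-HIGS $\widehat{\mc H}$ with arbitrary $\kappa_i>0$ and $\omega_i>0$, each channel being bimodal or trimodal. The following statements are equivalent.
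\begin{enumerate}
\item[(i)] $G$ is $K$-NI and $K^{-1}-G(1)>0$.
\item[(ii)] $K^{-1}-G(1)>0$, and for every strictly ZOH-NI system $\Delta$ with $K^{-1}-G(1)-\Delta(1)>0$, the interconnection of $G+\Delta$ and $\widehat{\mc H}$ is GES and satisfies \eqref{eq:iss}, with constants that may depend on $\Delta$.
\item[(iii)] There is $\varepsilon>0$ such that, for every $\Delta\in\mc M_\varepsilon$, the unforced interconnection of $G+\Delta$ and $\widehat{\mc H}$ has no exponentially divergent solution.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textbf{(i) implies (ii):} By Lemma~\ref{lem:class}(b), $G+\Delta$ is strictly $K$-NI. It satisfies Assumption~\ref{ass}, so Theorem~\ref{thm:dc} applies.

\noindent\textbf{(ii) implies (iii):} Take $\varepsilon=\lambda_{\min}(D)$ and use Lemma~\ref{lem:modal}.

\noindent\textbf{(iii) implies (i):} By Theorem~\ref{thm:destab}, $\Phi\ge0$ on $\mb T$ away from the poles of $G$. By Lemma~\ref{lem:class}(c), $D$ is symmetric. Choose $\Delta_0\in\mc M_\varepsilon$ with $\Delta_0(1)=\frac\varepsilon2I$. For $\tau\in(0,1]$ we have $\tau\Delta_0\in\mc M_\varepsilon$, and we use the subscript $\tau$ for quantities associated with the plant $G+\tau\Delta_0$.

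For all sufficiently small $\tau>0$, the matrix $D_\tau=D-\frac{\tau\varepsilon}{2}I$ is nonsingular. By \eqref{eq:circle} and Lemma~\ref{lem:modal}, there is $c>0$ such that
\[
\He Z_\tau=\He M_G+\tau\He R_{\Delta_0}\ge\tau cI
\]
at all but finitely many points of $\mb T$. By \eqref{eq:inv}, $H_\tau$ has no pole on $\mb T$ and $\He H_\tau\ge0$ there. By Lemma~\ref{lem:gain}(a), Theorem~\ref{thm:cmp} applies to $G+\tau\Delta_0$. Statement (iii) excludes part (b) of that theorem, so the state matrix of the corresponding gain loop is Schur. Lemma~\ref{lem:gain}(b) now shows that $Z_\tau$ is PR and $D_\tau>0$. Hence $D>0$, and letting $\tau\downarrow0$ shows that $Z$ is PR.

By \eqref{eq:Z}, $M_G$ has no pole in $|z|>1$. By \eqref{eq:HeZ}, it satisfies \eqref{eq:mp} at every $z_0\ne1$. It is continuous at $z_0=1$, and $\He M_G(1)\ge0$ follows from \eqref{eq:circle} by taking a limit along $\mb T$. Thus $M_G$ is PR, and $G$ is $K$-NI.
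\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:main} limits all possible extensions of the result in \cite{source}. Consider any class of plants satisfying Assumption~\ref{ass} that, like the ZOH-NI class, is closed under the addition of damped collocated modes. Suppose $K^{-1}-G(1)>0$ guarantees stability on this class for even one multi-HIGS with gain matrix $K$. Then every member that satisfies the DC gain condition is $K$-NI.
\end{remark}

\begin{remark}
The necessity proof uses the freedom to choose many modes with very light damping. Nothing is claimed about necessity when the number of modes is bounded or their damping is bounded below. The modes in $\mc M_\varepsilon$ act through aliasing when $\varepsilon$ is small, but aliasing is not essential. Taking $\vartheta\in(0,\pi)$ in the proof of Lemma~\ref{lem:interp} places all the destabilizing modes below the Nyquist frequency, still with arbitrarily small DC gain.
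\end{remark}

\section{APPLICATION: SISO PLANTS WITH DELAY}\label{sec:app}

\subsection{A frequency response test}
For a stable SISO plant, the exact range of robust gains can be read from the frequency response.

\begin{corollary}\label{cor:siso}
Let $p=1$ and let $A$ be Schur. For every $\omega>0$ and either switching law, the statements of Theorem~\ref{thm:main} hold if and only if $\kappa G(1)<1$ and
\[
\kappa\,\im\bigl[e^{j\theta/2}G(e^{j\theta})\bigr]\le\sin(\theta/2)\quad\text{for all }\theta\in(0,\pi].
\]
\end{corollary}
\begin{IEEEproof}
Since $1-e^{j\theta}=-2j\sin(\theta/2)e^{j\theta/2}$, we have
\[
\Phi(e^{j\theta})=2\sin\tfrac\theta2\Bigl(\kappa^{-1}\sin\tfrac\theta2-\im\bigl[e^{j\theta/2}G(e^{j\theta})\bigr]\Bigr).
\]
The result follows from Lemma~\ref{lem:class}(d).
\end{IEEEproof}

\subsection{A structure with a delayed parallel path}
Let $G(z)=z^{-3}$. Then $R_G=\frac12+z^{-1}+z^{-2}$, and
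\[
\min_\theta\re R_G(e^{j\theta})=\min_\theta\bigl(\tfrac12+\cos\theta+\cos2\theta\bigr)=-\tfrac58.
\]
So $G$ is not ZOH-NI. It is $K$-NI exactly when $\kappa\le4/5$, and strictly so when $\kappa<4/5$.

Let $G_1$ be any minimal SISO ZOH-NI system, possibly undamped, and let $\kappa<4/5$. By Lemma~\ref{lem:class}(b) and Theorem~\ref{thm:dc}, the loop with plant $z^{-3}+G_1(z)$ is GES if and only if $\kappa(1+G_1(1))<1$.

The value $4/5$ is sharp. For $4/5<\kappa<1$, the loop with $G$ alone is GES, since $|u_k|\le\kappa|u_{k-3}|$ for $k\ge3$. However, for every $\omega>0$, Theorem~\ref{thm:destab} gives damped modes of arbitrarily small DC gain that destabilize it.

\subsection{A deadbeat loop that is not robust}
Let $G(z)=-z^{-1}$, and use a trimodal HIGS with $0<\omega<1$. For $k\ge1$ we have $e_k=-\widetilde x_k$ and $x_\mi=(1-\omega)\widetilde x_k$, so \eqref{eq:tri} gives $u_k=0$. The state therefore reaches the origin in two steps for every $\kappa>0$. In contrast, the gain loop is unstable for $\kappa>1$.

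Here $M_G=\frac12(\kappa^{-1}-1)$ and $D=\kappa^{-1}+1>0$. By Theorem~\ref{thm:main}, the HIGS loop is robust to spillover exactly when $\kappa\le1$. Thus switching makes the range of nominally stabilizing gains unbounded, while the range of robust gains remains $(0,1]$.

\section{CONCLUSION}\label{sec:con}
We have studied discrete-time bimodal and trimodal multi-HIGS control of square, strictly proper, stabilizable and detectable linear plants with no pole at $z=1$. For strictly $K$-NI plants, which include the ZOH-NI plants, the DC gain condition is necessary and sufficient for global exponential stability at all positive integrator frequencies. The $K$-NI property and the DC gain condition together characterize the loops that tolerate all damped collocated spillover of small DC gain. Once $K$ meets these conditions, the integrator frequencies and the switching law can be chosen for performance without affecting this guarantee. Plants with free-body dynamics and spillover with a prescribed minimum damping remain to be studied.

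\end{document}
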